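# Prediction for Spatially Dependent Functional Data When the Sites Are Not Given

Claude

*Autonomous unpublished manuscript*

**Predicción para datos funcionales con dependencia espacial cuando no se conocen los sitios**

### Abstract

A predictor that is not told where curves were recorded may be able to infer this from the curves. We find the exact limiting error of the best such predictor for a Gaussian functional field observed at $\widehat n$ lattice sites. Let $J$ be the information per site carried by the spatial dependence. In dimension two or more, the error jumps from the kriging variance to the full noise variance at $\widehat n\sim e^{1+J}$. In dimension one it follows an explicit curve in $\widehat n e^{-J}$. This curve is either continuous or has one partial jump, and the constant in the strong Szegő theorem decides which. Throughout the transition, no kernel predictor based on the curves alone gains anything from the dependence.

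***Key words*:** Functional dependent data; Kriging; Phase transition; Shuffled data.

### Resumen

Hallamos el error límite del mejor predictor que desconoce los sitios de un campo funcional gaussiano. En dimensión dos o más, el error salta de la varianza del kriging a la del ruido en $\widehat n\sim e^{1+J}$. En dimensión uno sigue una curva explícita, continua o con un salto parcial.

***Palabras clave*:** Datos funcionales dependientes; Datos permutados; Kriging; Transición de fase.

## 1. Introduction

Curves collected over a spatial network are common in ecology and the environmental sciences, where they often serve to predict a real response. Kernel methods for this task are described by Ferraty & Vieu (2006) and, for random fields, by Biau & Cadre (2004). Following Ternynck (2014), Ndiaye, Dabo-Niang & Ngom (2022) multiply the kernel on curves by a second kernel on sites. In their simulations, the resulting predictor is far more accurate than the classical one, which ignores the sites.

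This comparison raises a question. Does the classical predictor lose because it lacks the sites, or because it uses the curves poorly? Neighbouring curves resemble each other in many coordinates at once, so the unordered sample might be reassembled like a jigsaw puzzle. Applied work points this way: autocorrelated covariates with no bearing on the response can predict it well by standing in for location (Fourcade et al., 2018; Meyer et al., 2019).

The closest theory concerns reconstruction. Dai et al. (2019) match two Gaussian databases, and Wee et al. (2026) prove an all-or-nothing transition in a related model. Wang & Hu (2026) match a fixed number of shuffled views of $n$ objects if their shared information exceeds $(1+\epsilon)\log n$, and show that this fails below $(1-\epsilon)\log n$. For the random jigsaw puzzles of Mossel & Ross (2015), Martinsson (2017) and Balister et al. (2017) locate the threshold up to a constant factor. They conjecture the constant given by counting all arrangements. Martinsson explains why arguments on small windows miss it, by a factor $e$ in the number of pieces.

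The comparison of information with $\log\widehat n$ and the heuristic for the factor $e$ come from these works. Here we work at the finer scale $\widehat n\asymp e^J$, which bounds of that precision cannot resolve, and compute the whole limit of the prediction error. The counting heuristic turns out to be exact in dimension at least two. It fails in dimension one, where part of the sample can be reassembled and the rest cannot. The mechanism is the competition between boundary cost and disorder of Imry & Ma (1975).

## 2. Regression Model and Predictor

Let $\mathcal I_n=\{1,\dots,n\}^N$ and $\widehat n=n^N$. We consider

$$Y_i=r(X_i)+\sigma\xi_0(i),\qquad X_i=\sum_{k=1}^p\alpha_k\,\xi_k(i)\,\phi_k,\qquad i\in\mathcal I_n.$$

The $\phi_k$ are orthonormal functions, the $\alpha_k>0$ are square summable, $\sigma>0$ and $r$ is measurable. The number of scores $p=p_n\le\infty$ may depend on $n$.

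The fields $\xi_0,\xi_1,\dots$ are independent, stationary, centred and Gaussian, with unit variance. Their correlation functions are $\rho_k$ and their spectral densities are $f_k$. Spectral integrals are normalized so that $\int f_k=1$.

A predictor of $Y_i$ is *site-blind* if it depends only on $X_i$ and the unordered collection of the other pairs. With the leave-one-out criterion of Ndiaye et al. (2022), the best error is

$$\mathrm{MSE}_n=\inf_{\widehat Y}\ \frac1{\widehat n}\sum_{i\in\mathcal I_n}\mathbb E\Big(\widehat Y\big(X_i,\{(X_j,Y_j)\}_{j\ne i}\big)-Y_i\Big)^2 .$$

The measurable rule $\widehat Y$ may use the law of the model, so only the sites are missing.

There are two benchmarks. The predictor $r(X_i)$ has error $\sigma^2$. If the sites are given, kriging the residuals is optimal, and by Kolmogorov's interpolation formula its error tends to $\sigma^2v$, where $v=(\int 1/f_0)^{-1}$.

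## 3. Large Sample Properties and Assumptions

Define

$$J_p=-\frac12\sum_{k=0}^p\int\log f_k,$$

and, when $N=1$,

$$S_p=\frac12\sum_{k=0}^p\sum_{l\ge1}l\,\big|\widehat{\log f_k}(l)\big|^2,\qquad V_p=\frac12\sum_{k=1}^p\int(f_k-1)^2 .$$

We assume the following for some constant $\Lambda$.

**H1:** For $k\ge0$, $\rho_k$ is invariant under the symmetries of the lattice, $|\rho_k(i)|\le\Lambda e^{-\|i\|/\Lambda}$, and $f_k\ge1/\Lambda$.

**H2:** For $k\ge1$ and $\|i\|>1$, $\rho_k(\mathbf e_1)\ge|\rho_k(i)|+1/\Lambda$.

**H3:** If $N=1$, then $|\rho_k(2)-\rho_k(1)^2|\ge1/\Lambda$ for $k\ge1$, and $a=\lim_{p\to\infty}2(S_p-J_p)/V_p$ exists.

**Remark 1.** H2 says that nearest neighbours are the most correlated. H3 excludes first-order autoregressions, for which $S_p=J_p$. Lemma 1 below gives $0<a<\infty$.

Put $a=\infty$ when $N\ge2$, and let

$$\Phi(h)=\Big(\int_0^ae^{-hz}dz\Big)^{-1}=\begin{cases}h/(1-e^{-ah}),&N=1,\\ \max(h,0),&N\ge2.\end{cases}$$

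Where $\Phi>0$, the ratio $\Phi'/\Phi$ is the mean of the density proportional to $e^{-hz}$ on $[0,a]$. It therefore decreases strictly from $a$ to $0$.

Let $h_c=\inf\{h:\Phi(h)>\Phi'(h)\}$. For $h>h_c$ we have $\Phi''/\Phi'<\Phi'/\Phi<1$. Hence $h\mapsto h-\log\Phi'(h)$ is an increasing bijection from $(h_c,\infty)$ onto an interval $(y_c,\infty)$. For $y>y_c$ set

$$x(y)=\Phi'(h),\qquad \mathcal H(y)=\Phi(h)-\Phi'(h),\qquad\text{where } h>h_c,\quad h-\log\Phi'(h)=y .$$

Set $x(y)=\mathcal H(y)=0$ for $y\le y_c$, and $x(+\infty)=1$.

**Theorem 1.** *Assume **H1–H3** and $\log\widehat n-J_p\to y\in[-\infty,+\infty]$. If $y_c$ is finite, assume $y\ne y_c$. Then*

$$\mathrm{MSE}_n\longrightarrow\sigma^2\{v+(1-v)\,x(y)\}.$$

For finite $a$ we have $\Phi'(h)\sim a|h|e^{ah}$ as $h\to-\infty$. Thus $y_c=-\infty$ exactly when $a\le1$, which gives three cases.

**Corollary 1.**

1. *If $N\ge2$, then $\mathrm{MSE}_n\to\sigma^2v$ when $\limsup\widehat n e^{-J_p}<e$, and $\mathrm{MSE}_n\to\sigma^2$ when $\liminf\widehat n e^{-J_p}>e$.*
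2. *If $N=1$ and $a>1$, then $x$ vanishes below the finite point $y_c$, jumps there to $\Phi'(h_c)\in(0,1)$, and then increases continuously towards $1$.*
3. *If $N=1$ and $a\le1$, then $x$ is a continuous increasing bijection from $\mathbb R$ onto $(0,1)$.*

**Remark 2.** For fixed $p$, the whole gain from kriging is lost without the sites. For $p=\infty$, none of it is lost. In between, enlarging the observed region makes site-blind prediction worse. The noise contributes to $J_p$, so the responses change the critical sample size by a constant factor.

### 3.1. Entropy of the Arrangement

Shuffle the sample uniformly, and let $H_n$ be the conditional entropy of the shuffle given the shuffled sample. Draw one arrangement from the posterior distribution, and let $\tau$ be the permutation of $\mathcal I_n$ that relates it to the true arrangement.

**Theorem 2.** *Assume **H1–H3** and $\log\widehat n-J_p\to y\in\mathbb R$. Then $H_n/\widehat n\to\mathcal H(y)$. If $y\neq y_c$, the proportion of lattice edges that $\tau$ maps to edges tends in probability to $1-x(y)$.*

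## 4. Application to the Classical Kernel Predictor

For a measurable function $K_n\ge0$, let

$$\widehat Y_i=\frac{\sum_{j\ne i}K_n(X_i,X_j)Y_j}{\sum_{j\ne i}K_n(X_i,X_j)},$$

with equal weights if the denominator vanishes. This covers the classical predictor with any deterministic kernel, semi-metric and bandwidth. Put $I_p=-\frac12\sum_{k=1}^p\log(1-\rho_k(\mathbf e_1)^2)$.

**Theorem 3.** *Assume **H1–H2** and $\limsup I_p/\log\widehat n<1$. For every choice of $K_n$,*

$$\liminf_n\ \widehat n^{-1}\sum_i\mathbb E(\widehat Y_i-Y_i)^2\ge\sigma^2 .$$

Under H1–H3, the proof of Lemma 1 gives $I_p\le(1-c)J_p$ for some $c>0$. So there is a polynomially wide range of sample sizes in which a site-blind predictor matches kriging and no classical kernel predictor improves on $r(X_i)$.

## 5. Two Explicit Models

Let $N=2$ and $\rho_k(i)=\varrho^{|i_1|+|i_2|}$ for all $k$, with $0<\varrho<1$. The critical sample size is $e(1-\varrho^2)^{-(p+1)}$. Below it, the limiting error is $\sigma^2\{(1-\varrho^2)/(1+\varrho^2)\}^2$. Since $I_p\sim J_p/2$, kernel predictors already fail beyond roughly the square root of the critical size.

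Let $N=1$ and $\rho_k(i)=\theta\varrho^{|i|}$ for $i\ne0$, with $0<\theta<1$. Then $a\to0$ as $\theta\to1$, and $a\to\varrho^2/(1-\varrho^2)$ as $\theta\to0$. Both one-dimensional cases therefore occur. For $a=2$ we get $h_c=0$, so the jump is at $\widehat n\sim2e^{J_p}$ and removes exactly half of the gain from kriging.

## 6. Conclusion

In this model, the value of knowing the sites is $\sigma^2(1-v)x(y)$. The result is information-theoretic: it assumes a known Gaussian law and provides no fast algorithm. We have not determined the error at the jump itself.

## Appendix A. Proofs of Theorems 1, 2 and 3

The main difficulty is to count the false arrangements of dependent observations. We weaken the dependence by a small linear filter. This barely changes the likelihood of the falsely assembled part (Lemma 3), but allows us to count its arrangements as if the observations were independent (Lemma 4).

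### Appendix A.1. Some Preliminary Results for the Proofs

Write $M=\widehat n$ and drop the index $p$ from $J,S,V$. Unless stated otherwise, $y$ is finite, so that $p\asymp J\asymp\log M$, and $n$ is large. Positive constants $c,C$ may change from line to line. Put

$$R=\lceil\log^2p\rceil,\quad \lambda=\frac1{\log p},\quad \beta=\frac{M\log^3p}{p},\quad \delta=p^{-19/20},\quad w=\lceil p^{0.98}\rceil .$$

Partition $\mathcal I_n$ into boxes with sides in $[p^2,2p^2]$, called *blocks*.

Let $\xi(i)=(\xi_0(i),\dots,\xi_p(i))$. For a finite set $A$, let $\Gamma_A$ be the covariance of $\xi_A$, and $L_A$ its density with respect to the standard Gaussian measure $\gamma$. We omit the index when $A=\mathcal I_n$. Let $\partial A$ be the edge boundary of $A$ in $\mathbb Z^N$. For an injection $\pi$, write $z_\pi(i)=z(\pi i)$. Define

$$\mathcal S(A)=|A|J-\mathbb E\log L_A(\xi_A)=|A|J+\tfrac12\log\det\Gamma_A,\qquad \ell_A(z)=\log\frac{L(z)}{L_A(z_A)} .$$

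A superscript $(t)$ refers to the spectral densities $1+e^{-2t}(f_k-1)$, which the Ornstein–Uhlenbeck flow produces at time $t$. For small $t$ they satisfy the inequalities in H1–H3 with $2\Lambda$. Since $\partial_tJ^{(t)}=-\sum_k(\int1/f_k^{(t)}-1)$,

$$\Delta:=J-J^{(\delta)}\asymp p^{1/20}.$$

Let $\tilde\xi$ be obtained from $\xi$ by the filters $(f_k^{(2\delta)}/f_k)^{1/2}$ on $\mathbb Z^N$. It has the law of $\xi^{(2\delta)}$.

We use the Gaussian Poincaré and concentration inequalities and de Bruijn's identity (Bakry et al., 2014), together with three standard facts.

* **(F1)** A centred quadratic form in $\xi$ with matrix $K$, $\|K\|\le C$, exceeds $C(\|K\|_{HS}\sqrt u+u)$ in absolute value with probability at most $2e^{-u}$.
* **(F2)** For covariance matrices with spectra in $[1/C,C]$, $\|\Sigma-\Sigma'\|^2_{HS}\asymp\|\Sigma^{-1}-\Sigma'^{-1}\|^2_{HS}\asymp \mathrm{KL}(\Sigma\,\|\,\Sigma')$.
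* **(F3)** By H1 and H2, $\sum_k\sum_{i\in A,\,j\notin A}\rho_k(i-j)^2\asymp p|\partial A|$.

**Lemma 1.** *(i) We have $\mathcal S(A)\asymp p|\partial A|$ and $|\partial_t\mathcal S^{(t)}(A)|\le Cp|\partial A|$. Moreover $\mathcal S(A)=J$ if $|A|=1$, and $\mathcal S(A)\ge J+cp|\partial A|$ if $|A|\ge2$.*

*(ii) Let $N=1$. Every interval has $\mathcal S\le S$. Suppose that $|A|\le2p^2$ and that $A$ contains $j$ intervals of length $R$, any two separated by $R$ consecutive integers outside $A$. Then $\mathcal S(A)\ge j(S-o(p))$, uniformly.*

Next let $B$ be a box with $m=|B|\le(2p^2)^N$, and let $\pi:B\to\mathbb Z^N$ be injective. Join $i,j\in B$ when $\|\pi i-\pi j\|\le R$, and call the resulting components *clusters*. A point $i$ is

* *isolated* if it is alone in its cluster;
* *regular* if $\pi$ is defined on $i+\{-1,0,1\}^N$ and agrees there with a lattice isometry;
* a *defect* otherwise.

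Let $b(\pi)$ be the number of defects.

Suppose that $\pi$ fixes a set $G\subset B$ pointwise. Let $A_0$ be the union of the clusters that meet $G$, and let $A_1,\dots,A_q$ be the other clusters. Define

$$\mathcal E(\pi)=\mathcal S(A_0)+\sum_{l=1}^q\big(\mathcal S(A_l)-J\big)+\sum_{l=0}^q\mathrm{KL}\big(\xi_{A_l}\,\|\,\xi_{\pi|A_l}\big).$$

**Lemma 2.** *We have $\mathcal E(\pi)\ge cp\,b(\pi)$. There is a set $\Omega=\Omega(B,G)\subset\{|z|^2\le3pm\}$ with $\mathbb P(\xi_B\notin\Omega)\le p^{-10}$ and the following property. Let $\pi$ range over the injections that fix $G$ and map $B\setminus G$ into a given set of $U$ sites. Then $\sum_\pi e^{-\Theta(\pi)}\,\mathbb P(\xi_\pi\in\Omega)\le1$, where*

$$\Theta(\pi)=q(\log U-J)-(1-2\lambda)\mathcal E(\pi)+C(m-|G|-q)\log^2p+\mathcal S(B)+C\sqrt{pm\log p}.$$

*For a block, the last two terms are $o(m)$.*

Given the field, $\tau$ has law $\Pi(\pi)=L(\xi_\pi)/\sum_{\pi'}L(\xi_{\pi'})$. Put $\xi'=\xi_\tau$. The joint density $L(z)L(z_\pi)/\sum_{\pi'}L(z_{\pi'})$ shows that, on $\mathcal I_n$,

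$$(\xi,\tau)\overset{d}=(\xi',\tau^{-1}).\tag{1}$$

Consider the connected components of the set of regular points of $\tau$. On each of them $\tau$ is an isometry. Let $G'$ be the union of those with at least $p^{3N/4}$ points, and put $G=\tau G'$. The symmetry (1) exchanges $G$ and $G'$.

Let $\mathcal G$ be the family of sets $A\subset\mathcal I_n$ with $|\partial A|\le\beta$ whose components have at least $p^{3N/4}$ points. The boundary condition alone gives $\log|\mathcal G|\le C\beta\log p=o(\delta M)$. Complements are taken in $\mathcal I_n$.

If $N=1$, let $\bar A$ be $A$ with the gaps of length at most $w$ between its components filled in, and let $j(A)$ be the number of components of $\bar A$. If $N\ge2$, put $j(A)=0$.

**Lemma 3.** *With probability tending to one, $G,G'\in\mathcal G$. The number of edges that $\tau$ maps to edges is $N|G|+o_P(M)$, and*

$$\ell_{G'}(\tilde\xi_\tau)=\ell_{G'}(\xi')+o_P(M).$$

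*There are deterministic weights $\varpi$ on the injections with domain in $\mathcal G$, of total mass at most one, such that $-\log\varpi(\tau|_{G'})\le J\,j(G')+o_P(M)$.*

**Lemma 4.** *There is $S'=S-o(p)$ (take $S'=0$ if $N\ge2$) with the following property. Let $A\in\mathcal G$. Let $T(z)\ge0$ be symmetric in the variables $z(i)$, $i\in A^c$, with $\int T\,d\gamma(z_{A^c})\le1$ for all $z_A$. For fixed $\epsilon>0$, uniformly in $A$ and $T$,*

$$\mathbb P\big(\log T(\tilde\xi)>\mathcal S(A)-S'j(A)+6\epsilon M\big)\le e^{-c\epsilon\delta M}.$$

Finally let $\omega(A)=\frac12\langle 1_A\xi,(I-\Gamma^{-1})\xi\rangle$, where only the coordinates $k\ge1$ are included. It is centred, additive in $A$ and independent of $\xi_0$.

**Lemma 5.** *(i) Uniformly in $A\in\mathcal G$, $\ell_A(\xi)=|A^c|J+\mathcal S(A)+\omega(A^c)+o_P(M)$.*

*(ii) Uniformly in $A\in\mathcal G$, $\omega(A^c)=o_P(M)$ if $N\ge2$, and $\omega(A^c)=\omega(\bar A^c)+o_P(M)$ if $N=1$.*

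*(iii) Let $N=1$ and $2\kappa/V\to a'\in(0,\infty)$. Put $\Psi_h(A)=h|A^c|-\omega(A^c)-\kappa\,\mathrm{cc}(A)$, where $\mathrm{cc}$ counts components. Then $M^{-1}\max_{A\subset\mathcal I_n}\Psi_h(A)\to h/(1-e^{-a'h})$ in probability.*

### Appendix A.2. Proofs

#### Appendix A.2.1. Proof of Theorem 2

*Step 1: a variational formula.* Let $g(x)=\inf_h\{\Phi(h)-hx\}$. It is continuous on $[0,1]$ and vanishes at both ends. We claim that

$$\mathcal H(y)=\max_{0\le x\le1}\{x(y-1+\log x)+g(x)\},\tag{2}$$

and that $x(y)$ is the only maximizer when $y\ne y_c$.

For $N\ge2$ we have $g=0$, and the objective is strictly convex, so the claim follows by comparing the endpoints.

For $N=1$, $\Phi'$ is an increasing bijection onto $(0,1)$. At $x=\Phi'(h)$ the objective has derivative $y+\log\Phi'(h)-h$, which tends to $-\infty$ as $x\to1$. At a critical point its value is $\Phi(h)-\Phi'(h)$, which has the sign of $h-h_c$. The claim follows. In particular, in every dimension $\mathcal H'(y)=x(y)$ for $y\neq y_c$.

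*Step 2: upper bound.* Let $\mathcal Z=\sum_\pi L(\xi_\pi)/L(\xi)$, so that $H_n=\mathbb E\log\mathcal Z$. The gradients of $\log\mathcal Z$ and $\log L(\xi)$ have norm at most $C|\xi|$, so their variances are $O(pM)$. With (1), this gives

$$\log\mathcal Z=H_n+o_P(M),\qquad-\log\Pi(\tau)=H_n+o_P(M).\tag{3}$$

For $A\in\mathcal G$ define

$$T_A(z)=\frac1{|A^c|!}\sum_{A'\in\mathcal G}\ \sum_{\pi:\,\pi A'=A}\varpi(\pi|_{A'})\,e^{\ell_{A'}(z_\pi)} ,$$

where $\pi$ runs over permutations of $\mathcal I_n$. Each exponential integrates to one over $z_{A^c}$, so Lemma 4 applies. A union bound gives

$$\log T_A(\tilde\xi)\le\mathcal S(A)-S'j(A)+o_P(M)\quad\text{uniformly on }\mathcal G.$$

For a permutation $\pi$ whose own sets $G',G$ lie in $\mathcal G$, let $\mu(\pi)$ be the term $(G',\pi)$ of $T_G(\tilde\xi)$ divided by $|\mathcal G|\,T_G(\tilde\xi)$. Put $\mu(\pi)=0$ otherwise. Then $\sum\mu\le1$, so $\mathbb E[\mu(\tau)/\Pi(\tau)]\le1$. By (3), $H_n\le-\log\mu(\tau)+o_P(M)$. Lemmas 3 and 5(i) now yield

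$$H_n\le\log|G^c|!-|G^c|J+\mathcal S(G)-\mathcal S(G')+Jj(G')-S'j(G)-\omega'(G'^c)+o_P(M),$$

where $\omega'$ is computed from $\xi'$.

By (1), the same inequality holds with the two arrangements exchanged. We average the two. With $x_n=|G^c|/M$, $\kappa=S'-J$ and $\Xi=-\omega(G^c)-\kappa j(G)$, and with $\Xi'$ defined likewise,

$$\frac{H_n}M\le x_n(y-1+\log x_n)+\frac{\Xi+\Xi'}{2M}+o_P(1).\tag{4}$$

Both $\Xi$ and $\Xi'$ are at most $Mg(x_n)+o_P(M)$. For $N\ge2$ this is Lemma 5(ii). For $N=1$ we have $\Xi=\Psi_0(\bar G)+o_P(M)$ and $|\bar G\setminus G|\le w\beta=o(M)$. Lemma 5(iii) then gives $\Xi/M\le\Phi(h)-hx_n+o_P(1)$ for each $h$, and finitely many values of $h$ approximate $g$ uniformly. Hence $\limsup H_n/M\le\mathcal H(y)$.

*Step 3: lower bound.* Let $D_n$ be the relative entropy of the shuffled sample with respect to $\gamma$. Then

$$D_n=H_n-\log M!+MJ-\mathcal S(\mathcal I_n).\tag{5}$$

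Since $D_n\ge0$ and $H_n\ge0$, we get $\liminf H_n/M\ge\max(y-1,0)$. This settles $N\ge2$.

Let $N=1$ and fix $A$ with $|\partial A|\le\beta$. Let $\mathfrak G$ be the group that permutes the points of $A^c$ and, by translations, the components of $A$ of equal length. The product $L_*$ of the densities of the components is $\mathfrak G$-invariant. Averaging over $\mathfrak G$ gives

$$\mathbb E\frac{|\mathfrak G|\,L_*(\xi)}{\sum_{\pi\in\mathfrak G}L(\xi_\pi)}=1 .$$

By Markov's inequality and a union bound, $\log\mathcal Z\ge\log|\mathfrak G|+\log(L_*/L)(\xi)-o_P(M)$ for all such $A$ at once.

At most $2M/p^2$ components are longer than $p^2$ or have a length that occurs fewer than $M/p^4$ times. Hence

$$\log|\mathfrak G|\ge\log|A^c|!+J\,\mathrm{cc}(A)-o(M).$$

By Lemma 1(ii), the mean of $\log(L_*/L)$ is at least $-|A^c|J-S\,\mathrm{cc}(A)$. Its centred part is $-\omega(A^c)+o_P(M)$ uniformly. This follows from the proof of Lemma 5(i), with $\Gamma_A$ replaced by the direct sum over components.

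Take for $A$ a maximizer of $\Psi_h$. Lemma 5(iii) with $\kappa/2$ shows that $\mathrm{cc}(A)=O_P(M/p)$. The same lemma at $h\pm\epsilon$ shows that, for any random set $A$,

$$\Psi_h(A)\ge M\Phi(h)-o_P(M)\quad\Longrightarrow\quad|A^c|/M\to\Phi'(h)\ \text{ in probability}.\tag{6}$$

So $\liminf H_n/M$ is at least the objective in (2) at $x=\Phi'(h)$. As $h$ is arbitrary, $H_n/M\to\mathcal H(y)$.

*Step 4: the reassembled set.* Let $y\ne y_c$. Equality holds asymptotically in (4), so $x_n\to x(y)$ in probability. With Lemma 3, this proves Theorem 2.

We also need a set $G^*$, independent of $\xi_0$, such that

$$|G\triangle G^*|=o_P(M).\tag{7}$$

If $x(y)$ is $0$ or $1$, take $\mathcal I_n$ or $\emptyset$. Otherwise $N=1$ and $x(y)=\Phi'(h)$, and we let $G^*$ maximize $\Psi_h$.

Equality in (4) forces $\Xi/M\to g(x(y))$, so $\bar G$ satisfies the hypothesis of (6). Since $\mathrm{cc}$ is submodular,

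$$\Psi_h(\bar G\cup G^*)+\Psi_h(\bar G\cap G^*)\ge\Psi_h(\bar G)+\Psi_h(G^*).$$

Thus (6) applies to both the union and the intersection, and (7) follows. $\square$

#### Appendix A.2.2. Proof of Theorem 1

First let $y$ be finite and write $x=x(y)$. Choose a site $i$ uniformly and independently. Let $u=\xi_0(i)$ and let $\mathcal D$ be the site-blind data. Since the model is known,

$$\mathrm{MSE}_n=\sigma^2(1-\mathbb E\hat u^2),\qquad\hat u=\mathbb E[u\mid\mathcal D].$$

Let $s$ be the derivative of $\log\sum_\pi L(\xi_\pi)$ with respect to $u$. Gaussian integration by parts gives $\hat u=\mathbb E[s\mid\mathcal D]$.

Replace $f_0$ alone by $f_0^{(t)}$, for $|t|$ small. This changes $y$ to $y_t$, with derivative $1/v-1$ at $t=0$. By (5) and Theorem 2,

$$D_n(t)/M\to\mathcal H(y_t)-y_t+1.$$

By de Bruijn's identity, $-D_n'(t)$ is the relative Fisher information in the $M$ noise variables. It decreases along the flow and equals $M\,\mathbb Es^2$ at $t=0$. So $D_n$ is convex and its derivative at $0$ converges:

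$$\mathbb Es^2\to(1-x)(1/v-1).\tag{8}$$

Let $\zeta$ and $\zeta'$ be the coordinates $k=0$ of $(I-\Gamma^{-1})\xi$ and $(I-\Gamma^{-1})\xi'$. Then $s=\mathbb E[\zeta'(\tau^{-1}i)\mid\xi,i]$. If $m_i$ and $v_i$ are the kriging mean and variance of $u$, then

$$\zeta(i)=u-(u-m_i)/v_i,\qquad v\le v_i\le1,\qquad v_i\to v\ \text{ in probability}.$$

Put $\chi=1\{i\in G^*\}$. By independence, $\mathbb E\chi\zeta(i)^2$ has the same limit as in (8).

So does $\mathbb E[s\chi\zeta(i)]=\mathbb E[\chi\zeta(i)\zeta'(\tau^{-1}i)]$. Indeed, $\zeta(i)$ and $\zeta'(\tau^{-1}i)$ are approximated in $L^2$, to any fixed accuracy, by one finite filter that is invariant under the lattice symmetries. The two approximations coincide when $i$ lies deep enough inside $G$. By (7) and Lemma 3, this holds on $\{\chi=1\}$ outside an event of probability $o(1)$.

Expanding the square gives $s-\chi\zeta(i)\to0$ in $L^2$. Given $i$ and all values of the field except $u$, the mean of $\zeta(i)$ is $m_i$. Hence

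$$\hat u-\mathbb E[\chi m_i\mid\mathcal D]\to0\quad\text{in }L^2.$$

When $m_i$ is bounded, the conditional density of $u$ is bounded below on $[-1,1]$. Therefore $\frac v2\int_{-1}^1s\,du-\chi m_i\to0$ in probability. The integral is a function of $\mathcal D$, and $m_i^2$ is uniformly integrable. Truncation then shows that $\mathbb E[\chi m_i\mid\mathcal D]-\chi m_i\to0$ in $L^2$. We conclude that $\mathbb E\hat u^2\to(1-x)(1-v)$, as required.

Now let $y=\pm\infty$. The error lies in $[\sigma^2v,\sigma^2]$ and is nonincreasing in $p$. The increments of $J_p$ lie in $[c,C]$. We may therefore compare, along subsequences, with a number of scores for which $y$ is finite, of the same sign and arbitrarily large in absolute value. $\square$

#### Appendix A.2.3. Proof of Lemma 1

The first argument is that of Laptev & Safarov (1996). Let $\Gamma_\infty$ be the covariance operator on $\mathbb Z^N$. Summing over an orthonormal eigenbasis $(e)$ of $\Gamma_A$,

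$$2\mathcal S(A)=\sum_e\big\{\log\langle e,\Gamma_\infty e\rangle-\langle e,(\log\Gamma_\infty)e\rangle\big\}.$$

By Taylor's formula, each term is comparable to the variance of the spectral measure of $\Gamma_\infty$ at $e$. This variance is the squared norm of $\Gamma_\infty e$ outside $A$, so (F3) gives $\mathcal S(A)\asymp p|\partial A|$. The derivative $\partial_t\mathcal S^{(t)}(A)$ is the same sum with $1/z$ in place of $\log z$, and is bounded in the same way.

By Helson & Lowdenslager (1958), the variance of $\xi_k(0)$ given its lexicographic past is $\exp\int\log f_k$. Thus $J$ is the mutual information between $\xi(0)$ and its past, or its future. Adding a new first or last point to a set therefore cannot decrease $\mathcal S$.

For $k\ge1$, H2 shows that the most informative single site is a nearest neighbour. A second site of the past adds at least $c$. Indeed, given $\xi_k(-\mathbf e_1)$, the covariance of $\xi_k(0)$ with $\xi_k(-\mathbf e_2)$ is $\rho_k(\mathbf e_1)(1-\rho_k(\mathbf e_1-\mathbf e_2))\ge\Lambda^{-2}$. For $N=1$, use $\xi_k(-2)$ and H3.

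So pairs, and hence all sets with $|A|\ge2$, have $\mathcal S\ge J+cp$. Together with $\mathcal S\ge cp|\partial A|$ and $J\le Cp$, this proves (i).

For (ii), the strong Szegő theorem (Simon, 2005, Chapter 6) states that the $l\times l$ Toeplitz determinant of a smooth positive $f$ has logarithm

$$l\int\log f+\sum_{j\ge1}j\,|\widehat{\log f}(j)|^2+o(1).$$

Hence $\mathcal S(\{1,\dots,l\})$ increases to $S$. The densities allowed by H1 form a compact set in $C^1$, so Dini's theorem gives $\mathcal S(\{1,\dots,R\})=S-o(p)$.

Cut $A$ at the separating gaps. By (F2), $\mathcal S$ is additive over the pieces up to $Cp|A|e^{-cR}=o(1)$. A piece containing an interval is obtained from it by adding first and last points, and (ii) follows. $\square$

#### Appendix A.2.4. Proof of Lemma 2

An injection of $\{-1,0,1\}^N$ that maps edges to edges is an isometry. Indeed, it maps unit squares to unit squares. The $N$ axes thus go to mutually orthogonal directions, and injectivity makes each of them straight.

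Consequently, the cube around a defect in $A_l$ contains either an edge of $\partial A_l$ or an edge inside $A_l$ whose image is not an edge. By Lemma 1, H2 and (F2), each such edge contributes $cp$ to $\mathcal E$. Hence $\mathcal E\ge cpb$.

The *pattern* of $\pi$ consists of its clusters and the differences $\pi i-\pi j$ within clusters. Adjacent regular points carry the same isometry, and no regular point is adjacent to an isolated one. The pattern is therefore determined by the following data at each defect:

* its position and its cluster;
* the offset of its image from that of a reference defect in the cluster;
* which of its neighbours are regular, and the linear parts of their isometries.

So there are at most $p^{Cb}$ patterns with $b$ defects. Each arises from at most $U^q$ injections.

Let $\Sigma$ be the direct sum of the covariances of the $\xi_{\pi|A_l}$, and $L_\Sigma$ the corresponding density. It depends only on $G$ and the pattern, and

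$$\mathbb E\log(L_\Sigma/L_B)(\xi_B)=\mathcal S(B)-qJ-\mathcal E(\pi).$$

At most $2(m-|G|-q)$ points lie neither in $G$ nor in a singleton $A_l$ with $l\ge1$. Thus $\|\Sigma-\Gamma_G\oplus I\|_{HS}^2\le Cp(m-|G|-q)$.

Apply (F1) to $\log(L_\Sigma/L_G)$ for each pattern, with $u=C(b+1)\log p$. Apply it also to $\log(L_G/L_B)$, with $u=C\log p$. Let $\Omega$ be the set where all these bounds and $|z|^2\le3pm$ hold. Its complement has probability at most $p^{-10}$. On $\Omega$, $\log(L_\Sigma/L_B)$ exceeds its mean by at most

$$C\sqrt{p(m-|G|-q)b\log p}+Cb\log p+C\sqrt{pm\log p}.$$

Since $\mathcal E\ge cpb$, the first two terms sum to at most $\lambda\mathcal E+C(m-|G|-q)\log^2p$.

The covariance of $\xi_\pi$ differs from $\Sigma$ by $O(e^{-cR})$ in operator norm, so on $\Omega$ the two log-densities differ by $o(1)$. Integrating over $\Omega$ gives

$$\mathbb P(\xi_\pi\in\Omega)\le\tfrac12U^{-q}e^{\Theta(\pi)-\lambda\mathcal E(\pi)}.$$

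It remains to sum, using $\sum_bp^{Cb}e^{-c\lambda pb}\le2$. $\square$

#### Appendix A.2.5. Proof of Lemma 3

*A first moment bound.* Write $\tilde\xi=\xi+\delta\eta$. By H1, the filters defining $\eta$ are bounded and analytic in a fixed strip, so the cross-covariances of $\eta$ and $\xi$ decay exponentially. At lag zero they are $O(\delta)$, because $\xi_k$ and $\tilde\xi_k$ both have unit variance.

For an injection $\pi$ of a block $B$, with set of isolated points $O$, put

$$\Upsilon(\pi)=\langle(\Gamma_O^{-1}-I)\xi_{\pi|O},\eta_{\pi|O}\rangle .$$

Given $\xi_\pi=z\in\Omega(B,\emptyset)$, this variable is Gaussian, with mean at most $C\delta pm$ in absolute value and variance at most $Cpm$. Lemma 2 with $U=M$ gives

$$\mathbb E\sum_\pi1\{\xi_\pi\in\Omega\}\exp\{\mathcal E(\pi)/2+|\Upsilon(\pi)|/\sqrt p\}\le e^{Cm\log^2p}.$$

By (1), $\tau|_B$ appears in this sum except with probability $p^{-10}$. Use Jensen's inequality on that event. On its complement use $b\le m$ and the Cauchy–Schwarz inequality over all blocks. This gives

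$$\mathbb E\sum_Bb(\tau|_B)\le\frac{CM\log^2p}p,\qquad\mathbb E\sum_B|\Upsilon(\tau|_B)|\le CM\sqrt p\log^2p.\tag{9}$$

*Geometry.* An edge that leaves the regular set of $\tau$ ends at a defect or joins two blocks. By (9), with probability tending to one there are at most $\beta$ such edges and at most $\beta$ defects. In that case $G,G'\in\mathcal G$.

The isoperimetric inequality $|A|\le|A|^{1/N}|\partial A|$ shows that the discarded components contain at most $p^{3/4}\beta$ points. So all but $Cp^{3/4}\beta$ sites lie either in $G'$ or in the isolated set $O_B$ of their block, and these sets are disjoint. This proves the assertion about edges.

*Likelihood.* Let $K=\Gamma^{-1}-(\Gamma_{G'}\oplus I)^{-1}$. Then

$$\ell_{G'}(\tilde\xi_\tau)-\ell_{G'}(\xi')=-\delta\langle K\xi',\eta_\tau\rangle+O_P(\delta^2pM).$$

Write $K=\bigoplus_B(\Gamma_{O_B}^{-1}-I)+K_1$, where

$$K_1=\Gamma^{-1}-\Big(\Gamma_{G'}\oplus\bigoplus_B\Gamma_{O_B}\oplus I\Big)^{-1}.$$

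By (9), the first part contributes $o_P(M)$.

By (F2) and (F3), $\|K_1\|_{HS}^2\le Cp^{7/4}\beta$. There are at most $3^M$ possible matrices $K_1$, so (F1) gives $|K_1\xi'|^2=O_P(p^{7/4}\beta)$. As $|\eta_\tau|^2=O_P(pM)$, the second part contributes $O_P(Mp^{1/20-1/8}\log^2p)=o_P(M)$.

*Weights.* Choose a domain uniformly in $\mathcal G$. For each component, choose uniformly a linear part and the image of its first point. If $N\ge2$, this defines $\varpi$. Since $G'$ has at most $Mp^{-3/2}$ components, $-\log\varpi=o(M)$.

If $N=1$, we let a fair coin decide whether that image is drawn from all of $\mathcal I_n$ or from within distance $p^2$ of the image of the last point of the previous component. Call a component *far* if only the first option can produce it. Then $-\log\varpi$ is at most $J$ times the number of far components, plus $o(M)$. It suffices to show that only $o_P(M/p)$ far components follow a gap of length at most $w$.

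Such a gap, with $R$ points on each side, lies in a window $B$ of length $3w$. The two sides belong to different clusters of $\tau|_B$, because $3wR<p^2$. By Lemma 1(ii), $\mathcal E\ge2(S-J)-o(p)$. Hence, with no fixed points and $U=M$,

$$\Theta\le S-2(S-J)+o(p)\le J-cp.$$

Translate all windows to a single one. Different windows then give different injections. By Lemma 2, the expected number of such injections with $\xi_\pi\in\Omega$ is at most $e^{J-cp}$. The expected number of windows with $\xi'_B\notin\Omega$ is at most $Mp^{-10}$. Each window contains at most $3w$ gaps, and the claim follows. $\square$

#### Appendix A.2.6. Proof of Lemma 4

Let $F=A^c$ and $W=\xi^{(\delta)}$. Let $Q^{(t)}$ be the product of the law of $\xi^{(t)}_A$ and of $\gamma$ on $F$. Shuffle the values of $W$ on $F$. Let $D$ be the relative entropy of the result with respect to $Q^{(\delta)}$, and let $H$ be the conditional entropy of the shuffle. As in (5), and by Lemma 1(i),

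$$D=H-\log|F|!+|F|J^{(\delta)}+\mathcal S(A)+o(M).\tag{10}$$

*Step 1: a bound on $D$.* Reveal the shuffle block by block. When block $B$ is reached, let $U_B$ be the number of unused values. The blocks with $U_B<M/p^2$ contribute $o(M)$ to every sum below, and we ignore them. For the others, $d_B=\log U_B-J^{(\delta)}\ge\Delta/2$.

Apply Lemma 2 to $W$ with fixed set $A\cap B$. List the ways of filling $F\cap B$ with unused values so that the result lies in $\Omega$. The true filling is on the list except with probability $p^{-10}$. The expected length of the list is at least $1/2$ and at most $e^{\max\Theta}$. The conditional entropy of the block is therefore at most $\max\Theta+o(m)$.

Since $m-|A\cap B|-q\ge|A_0\setminus A|$,

$$\Theta\le|F\cap B|\,d_B-\Big\{\frac\Delta4|A_0\setminus A|+(1-2\lambda)\mathcal S^{(\delta)}(A_0)\Big\}+o(m).$$

The term in braces is nonnegative, which suffices for $N\ge2$.

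For $N=1$, consider the gaps of $A$ longer than $w$ that lie in $B$ together with the next $R$ points. There are two kinds.

* If $A_0$ misses $R$ consecutive points of the gap, the interval that follows it counts in Lemma 1(ii).
* Otherwise $A_0$ contains at least $w/R-1$ points of the gap, and $\Delta w/R\gg p$.

So the term in braces is at least $S'=S-o(p)$ times the number of these gaps. Over all blocks there are at least $j(A)-CM/p^2$ of them.

Finally, $\sum_B|F\cap B|\log U_B\le\log|F|!+o(M)$. Substituting in (10),

$$D\le\mathcal S(A)-S'j(A)+o(M)\le CM\log^3p.\tag{11}$$

*Step 2: an exponential bound.* Let $E=\{T>e^{D+5\epsilon M}\}$, so that $Q^{(2\delta)}(E)\le e^{-D-5\epsilon M}$. With $Z$ standard Gaussian, put

$$\psi(z)=\mathbb P\big(e^{-\delta}z+\sqrt{1-e^{-2\delta}}\,Z\in E\big).$$

The Cauchy–Schwarz inequality gives

$$\psi(z)^2\le\psi(z')\,e^{|z-z'|^2/(2\delta)},$$

a case of the Harnack inequality of Wang (1997). Hence the sets $E_1=\{\psi\ge e^{-\epsilon M}\}$ and $E_2=\{\psi<e^{-4\epsilon M}\}$ are at squared distance at least $4\epsilon\delta M$.

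By Markov's inequality, $Q^{(\delta)}(E_2^c)\le e^{-D-\epsilon M}$. The set $E_2$ is invariant under the shuffle. The entropy inequality and (11) therefore give

$$\mathbb P(W\notin E_2)\le\frac{D+\log2}{D+\epsilon M}\le1-\frac1p .$$

Gaussian concentration gives $\mathbb P(W\in E_1)\,\mathbb P(W\in E_2)\le e^{-c\epsilon\delta M}$. It follows that

$$\mathbb P(\tilde\xi\in E)=\mathbb E\psi(W)\le e^{-\epsilon M}+pe^{-c\epsilon\delta M}.$$

Together with (11), this proves the lemma. $\square$

#### Appendix A.2.7. Proof of Lemma 5

(i) The mean of $\ell_A$ is $|A^c|J+\mathcal S(A)-\mathcal S(\mathcal I_n)$, and $\mathcal S(\mathcal I_n)=o(M)$. On the coordinates $k\ge1$, the quadratic form $\ell_A-\omega(A^c)$ has matrix

$$\tfrac12\,1_A\{(\Gamma_A\oplus\Gamma_{A^c})^{-1}-\Gamma^{-1}\}.\tag{12}$$

Its squared Hilbert–Schmidt norm is at most $Cp|\partial A|$. The coordinate $k=0$ adds at most $CM$. Now apply (F1) with $u=C\beta\log p$.

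(ii) For $N\ge2$ we coarse-grain as in Fisher et al. (1984). Partition $\mathcal I_n$ into cells with sides in $[p^{3/4},2p^{3/4}]$, and let $\bar A$ be the union of the cells in which $A$ has the majority. The isoperimetric inequality in each cell gives $|A\triangle\bar A|\le Cp^{3/4}\beta$.

Thus $|A\triangle\bar A|\le Cw\beta$ in every dimension. By (F1), uniformly on $\mathcal G$,

$$|\omega(A^c)-\omega(\bar A^c)|=O_P\big(\beta\sqrt{pw\log p}\big)=o_P(M).$$

For $N\ge2$ there are at most $2^{Mp^{-3/2}}$ unions of cells, so (F1) also gives $\max|\omega(\bar A^c)|=O_P(Mp^{-1/4})$.

(iii) Pass to a subsequence along which $\kappa/p\to\bar\kappa>0$ and $V/p\to\bar V>0$. On the coordinates $k\ge1$, the form $\log L_A$ has variance $\frac12\|\Gamma_A-I\|_{HS}^2$, and its centred part differs from $\omega(A)$ by the form (12). Uniformly over intervals, therefore,

$$\operatorname{Var}\omega(A)=V|A|+O(p\sqrt{|A|}).$$

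On any segment of length $Tp$, interpolate the partial sums of $h-\omega(\{i\})$ and divide both time and values by $p$. The rescaled quadratic forms have operator norm $O(1/p)$, so they are asymptotically Gaussian. By (F1) and Kolmogorov's criterion, the $1/3$-Hölder constant $K$ of the path has bounded moments of all orders. The path thus converges to a Brownian motion $Z$ with drift $h$ and variance $\bar V$.

Up to a bounded additive error, $p^{-1}\max\Psi_h$ on the segment is the value at this path of the upward truncated variation

$$\mathcal U_T(Z)=\sup_{0\le s_1<t_1\le s_2<\dots\le T}\ \sum_l\big(Z(t_l)-Z(s_l)-\bar\kappa\big)_+ ,$$

with $\kappa/p$ in place of $\bar\kappa$.

Only intervals of length at least $(\bar\kappa/K)^3$ contribute, and $\mathcal U_T\le K^3T/\bar\kappa^2$. This gives continuity and uniform integrability, so the expectations converge, uniformly in the location of the segment.

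For Brownian motion it is known that

$$\mathbb E\,\mathcal U_T(Z)/T\longrightarrow h/(1-e^{-2h\bar\kappa/\bar V})\qquad(T\to\infty)$$

(Łochowski & Miłoś, 2013). Equivalently, this is the rate of pushing at the upper barrier for $Z$ reflected in $[0,\bar\kappa]$ (Harrison, 1985, Chapter 5).

Cutting $\mathcal I_n$ into segments changes the maximum by at most $\kappa$ per cut. Letting $n\to\infty$ and then $T\to\infty$ gives the limit of $M^{-1}\mathbb E\max\Psi_h$. By the Poincaré inequality, $\max\Psi_h$ has variance $O(pM)$, which gives convergence in probability. $\square$

#### Appendix A.2.8. Proof of Theorem 3

Here $y$ is unrestricted. The normalized weights $W_{ij}$ are independent of the noise, so

$$\mathbb E(\widehat Y_i-Y_i)^2\ge\sigma^2\Big(1-2\sum_{j\ne i}|\rho_0(i-j)|\,\mathbb EW_{ij}\Big).$$

It suffices to show that $\mathbb EW_{ij}\to0$ uniformly in $i\neq j$.

Choose $\epsilon>0$ with $I_p\le(1-3\epsilon)\log M$. By H2, $p=O(\log M)$. Let $X$ be an independent curve and put

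$$Q=\mathbb P\{K_n(X_i,X)\ge K_n(X_i,X_j)\mid X_i,X_j\}.$$

If $X_i$ and $X_j$ were independent, we would have $\mathbb P(Q\le t)\le t$. The log-likelihood ratio of their joint law to the product law has mean at most $I_p$ and variance at most $p$. Hence

$$\mathbb P(Q\le M^{\epsilon-1})\le M^{1-2\epsilon}M^{\epsilon-1}+o(1)=o(1).$$

Select $cM/\log^{2N}M$ sites at distance at least $\log^2M$ from each other and from $i$ and $j$. By (F2) and Pinsker's inequality, their curves are within $o(1)$ in total variation of an i.i.d. sample independent of $(X_i,X_j)$. With probability tending to one, at least $M^{\epsilon/2}$ of them receive a weight at least as large as that of $X_j$. On this event $W_{ij}\le M^{-\epsilon/2}$. $\square$
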